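# Overcrowding as a Price: Vickrey Auctions and the Local Lemma in the New York City Bar Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** repeated games, learning, multiplicative updating, congestion pricing, Vickrey auction, Lovász local lemma

## Abstract

Greenwald, Mishra and Parikh offer learning as an alternative to pricing in bar problems. This paper asks what the learners pay instead. We consider any number of bars, and players who differ in their values and treat overcrowding as a move by nature.

On the theoretical side, for generic values there is exactly one vector of overcrowding probabilities that rational players can correctly predict. It equals the vector of Vickrey prices of the seats if and only if those prices satisfy the non-strict form of Shearer's condition from the Lovász local lemma.

On the practical side, under informed multiplicative updating at a common constant rate, the frequencies of overcrowding converge almost surely, for all values and every rate. For generic values, the limit lies between the Vickrey prices for the true capacities and those for one more seat per bar. At all sufficiently small rates, it equals the former if Shearer's condition holds strictly, and differs from them if the non-strict condition fails.

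## 1 Introduction

The *New York City bar problem* is the version of Arthur's Santa Fe bar problem [1] with several bars. We study it in the following form:

> *Each night, each of N people visits one of m bars or stays home. A night at bar j is worth $\alpha_{nj}$ to person n, less 1 if more than $c_j$ people are there. A night at home is worth 0. In the morning, everyone hears which bars were overcrowded.*

Greenwald, Mishra and Parikh [10] treat such games as models of shared network resources. They contrast two remedies for congestion. One is to charge for access, as in the auction-based proposal of MacKie-Mason and Varian [16]. The other, which they support with simulations, is to charge nothing and let the agents learn. But a bar that is overcrowded on a fraction $q_j$ of nights costs its regulars $q_j$ per visit, just as a cover charge would. This suggests a question: *how does the charge imposed by learning compare with the charge that an auction would set?*

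Consider one bar with $c$ seats, and let $p$ be the $(c+1)$-st highest value. If the past frequency of overcrowding is below $p$, then more than $c$ people wish to go, and the frequency rises. If it is above $p$, then at most $c$ wish to go, and it falls. So one expects the frequency to settle at $p$, the price in a Vickrey auction of the seats.

With several bars there is an obstacle. Take two bars with one seat each. Ann values only the first, at $a$. Carol values only the second, at $b>a$. Bob values both at $b$. The auction charges $a$ for each seat. Neither bar can be overcrowded without Bob, however, and Bob cannot be in both. Overcrowding can therefore reproduce the auction only if $a\le 1/2$. We show that the general form of this obstacle is the condition that governs the Lovász local lemma.

### 1.1 Overview

The paper has a theoretical part and a practical part. Section 2 concerns rational, predictive players with generic values. Their forecasts must converge to a single vector (Theorem 2.1), and Shearer's condition decides whether it is the Vickrey vector (Theorem 2.2).

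Section 3 concerns the informed multiplicative updating simulated in [10], with a common learning rate. The frequencies of overcrowding always converge (Theorem 3.1). For generic values they are Vickrey prices up to one seat per bar (Theorem 3.2). For slow learners, Shearer's condition again decides exact equality, except on its boundary (Theorem 3.3).

That congestion acts as a price is an old idea [3]. The closest result is due to Braverman, Chen and Kannan [4]. For generic values, waiting times in their deterministic queueing dynamics always converge to the minimal equilibrium prices. Ashlagi, Leshno, Qian and Saberi [2] bound the loss from price fluctuations in stochastic waiting lists. In these models a queue carries a price over from one period to the next. In a bar, the price must be produced anew each night by people who are present, and this is why convergence to the auction price can fail.

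The forest structure of generic Vickrey prices (Lemma 2.2) is essentially known from [4] and from Hsu, Morgenstern, Rogers, Roth and Vohra [14], who deduce that excess demand is at most one. We determine the *probabilities* with which that excess can occur. Shearer's condition comes from [20]; see also [19]. Its exactness when dependent events are mutually exclusive is familiar [12, 20], as is its tightness for tree-like systems of variables [13]. Lemma 2.4 is a version of these facts.

Multiplicative updating at a constant rate can be chaotic in congestion games [18], although Chotibut, Falniowski, Misiurewicz and Piliouras [5] show that time averages converge in non-atomic games on parallel links with linear costs. Theorem 3.1 treats threshold costs, random play by finitely many players, and arbitrary player-specific values. Its proof uses the link between monotonicity and non-expansiveness [6]. These properties alone do not force averages to converge [11]. We combine them with an induction on faces, in the spirit of [8], and a subadditivity argument, in the spirit of [21].

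## 2 Theoretical Implications

This section determines what rational players can correctly predict, and compares it with the outcome of an auction.

### 2.1 Formalization

The players are $1,\dots,N$ and the bars are $M=\{1,\dots,m\}$. The *options* are $M_0=M\cup\{0\}$, where $0$ is home. Bar $j$ has an integer capacity $c_j\ge1$, and player $n$ values it at $\alpha_{nj}\in[0,1)$. Let $f_j=1$ if more than $c_j$ players attend $j$, and $f_j=0$ otherwise. Every vector indexed by bars is given a zeroth coordinate equal to $0$. The payoff of option $j$ is then $\alpha_{nj}-f_j$. Throughout, $\|\cdot\|$ is the maximum norm.

As in [10], a belief concerns only whether bars will be overcrowded, and is not conditioned on the player's own choice. The best replies to a forecast, or price vector, $q$ are thus
$$B_n(q)=\arg\max_{j\in M_0}(\alpha_{nj}-q_j).$$
This is a substantive assumption. Players who account for their own effect on attendance behave differently [17], and our results do not concern them.

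Let $\Gamma(q)$ be the bipartite graph joining each player $n$ to the options in $B_n(q)$. A *$q$-assignment* sends each player to one of her best replies. It is *feasible* if it overcrowds no bar. For a profile $x=(x_{nj})$ of independent mixed strategies, let $\Psi_j(x)$ be the probability that $j$ is overcrowded. It depends only on $x_{1j},\dots,x_{Nj}$, and is nondecreasing and 1-Lipschitz in each.

**Definition 2.1** *A forecast $q$ is* consistent *iff some random $q$-assignment overcrowds each bar $j$ with probability $q_j$. It is* self-fulfilling *iff the choices can be taken independent, that is, $q=\Psi(x)$ for some profile $x$ of mixed best replies to $q$.*

We do not impose the convention of [10] that indifferent players use fair coins.

**Definition 2.2** *The values are* generic *iff no nontrivial combination of the $\alpha_{nj}$, $j\in M$, with coefficients in $\{-1,0,1\}$ vanishes.*

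This condition is taken from [4, 14], and holds for almost all values. It implies that every $\Gamma(q)$ is a forest, and that no tree contains two options of equal price. Indeed, summing the indifference equations along a cycle, or along a path between two such options, would give a vanishing combination.

### 2.2 Vickrey Prices

We compare price vectors by means of one observation.

**Lemma 2.1** *Suppose that $\max_j(q_j-q'_j)>0$, and let $J$ be the set of bars attaining this maximum. If $B_n(q)$ meets $J$, then $B_n(q')=B_n(q)\cap J$.*

**Proof 2.1** Write $\alpha_{nj}-q'_j=(\alpha_{nj}-q_j)+(q_j-q'_j)$. The two terms are maximized together exactly on $B_n(q)\cap J$. ∎

**Definition 2.3** *The* Vickrey price vector *$p=p(c)$ is the coordinatewise least $q\ge0$ that admits a feasible $q$-assignment.*

To see that it exists, note that such vectors form a closed set, which contains $(\max_n\alpha_{nj})_j$. Let $p$ minimize the sum of coordinates on this set. Suppose another member $q$ has $\max_j(p_j-q_j)>0$, attained on $J$. Seat the players adjacent to $J$ in $\Gamma(p)$ as under $q$, and the others as under $p$. By Lemma 2.1, this is a feasible $(p-\epsilon\mathbf 1_J)$-assignment for small $\epsilon$, a contradiction. Hence $p$ is least, and in particular $p_j<1$.

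It is classical that $p$ is the minimal Walrasian price vector, and that $p_j$ is the Vickrey–Clarke–Groves payment for a seat at $j$ [7, 15]. Call an option *priced* if $p_j>0$, and *free* otherwise.

**Lemma 2.2** *For generic values, each tree of $\Gamma(p)$ contains exactly one free option. Root the tree there. Then each free bar $j$ has at most $c_j$ children, and each priced bar $j$ has exactly $c_j$.*

**Proof 2.2** Let $\mu$ be a feasible $p$-assignment. There is no nonempty set $J$ of priced bars such that $\mu$ sends every neighbor of $J$ into $J$, since the prices on $J$ could then be lowered slightly. So every tree contains a free option, which is unique by genericity.

For the same reason, $\mu$ sends no player to a child $j$: take $J$ to be the bars in the subtree at $j$. Thus the only feasible $p$-assignment sends each player to her parent, and each bar $j$ has at most $c_j$ children. If a priced bar had fewer, moving its parent into it would give a second feasible $p$-assignment. ∎

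Consequently, under any $p$-assignment, *a free bar is never overcrowded, and a priced bar is overcrowded exactly when all its neighbors attend.*

**Definition 2.4** *Two priced bars are* rivals *iff they have a common neighbor in $\Gamma(p)$. This defines the* rivalry graph *on the priced bars.*

**Lemma 2.3** *For generic values, every consistent forecast $q$ satisfies*
$$p(c+\mathbf 1)\le q\le p(c).$$
*If the Vickrey prices sum to at most $1$ on each component of the rivalry graph, then $q=p$.*

**Proof 2.3** Suppose $\max_j(q_j-p_j)>0$, attained on $J$. Choose $j\in J$ of least depth in $\Gamma(p)$. Since $q_j>0$, this bar has more than $c_j$ neighbors in $\Gamma(q)$. By Lemma 2.1, each of them has $j\in B_n(p)\subseteq J$. By Lemma 2.2, $j$ is priced and one of these players is its parent. Her own parent then lies in $J$ and has smaller depth, a contradiction. Thus $q\le p$.

In particular $q_j<1$, so at most $c_j$ players have $B_n(q)=\{j\}$. Root each tree of $\Gamma(q)$ at an option. Send each player who has a child to a child, and each other player to her only best reply. Bar $j$ receives at most $c_j+1$ players. Hence $q\ge p(c+\mathbf 1)$.

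Finally, suppose $\max_j(p_j-q_j)>0$, attained on $J$. All bars in $J$ are priced. Let $K$ be a component of the rivalry graph restricted to $J$. Every neighbor of $K$ in $\Gamma(p)$ has $B_n(q)=B_n(p)\cap J\subseteq K$. These neighbors include $\sum_{j\in K}c_j$ children, and also the parent of a shallowest bar of $K$. Every $q$-assignment therefore overcrowds some bar of $K$, so $1\le\sum_Kq_j<\sum_Kp_j$. This proves the last claim. ∎

### 2.3 Rational Prediction

Let $x^t$ be the profile of mixed strategies on night $t$. As in [10], the players are *rational* if each plays best replies to her own forecast $q_n^t$. We call them *predictive* if $\|q_n^t-\Psi(x^t)\|\to0$ for all $n$.

**Theorem 2.1** *A self-fulfilling forecast $q^*$ exists. If $\Gamma(q^*)$ is a forest, in particular if the values are generic, then it is unique, and the forecasts of rational, predictive players converge to it.*

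**Proof 2.4** For existence, apply Kakutani's theorem to the correspondence that sends $x$ to the profiles of mixed best replies to $\Psi(x)$.

Let $q=\Psi(x)$ and $q'=\Psi(x')$ be distinct self-fulfilling forecasts, named so that $\max_j(q_j-q_j')>0$, attained on $J$. Take $j\in J$. By monotonicity of $\Psi_j$, some player has $x_{nj}>x'_{nj}$. Then $j\in B_n(q)$, so $B_n(q')=B_n(q)\cap J$. Since $x'_n$ gives this set probability one, it contains some $k$ with $x_{nk}<x'_{nk}$.

Now repeat the argument from $k$. The next player necessarily differs from $n$. We obtain an infinite walk that never backtracks and lies in both $\Gamma(q)$ and $\Gamma(q')$. So neither graph is a forest.

If the players are rational and predictive, every limit point $x$ of $(x^t)$ consists of best replies to $\Psi(x)$. Uniqueness gives $\Psi(x^t)\to q^*$, and hence $q_n^t\to q^*$. ∎

It remains to decide when $q^*=p$. For a set $S$ of priced bars, put
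$$Z_S(r)=\sum_{I}(-1)^{|I|}\prod_{j\in I}r_j,$$
where $I$ ranges over the subsets of $S$ containing no two rivals.

**Definition 2.5** *A vector $r$ satisfies* Shearer's condition *iff $Z_S(r)\ge0$ for all $S$. It does so* strictly *iff $Z_S(r)>0$ for all $S$.*

**Lemma 2.4** *Let the values be generic, and let $r_j>0$ for each priced bar. Some profile $x$ of mixed best replies to $p$ has $\Psi_j(x)=r_j$ at every priced bar iff $r$ satisfies Shearer's condition. If $r$ does so strictly, each $x_n$ can be taken to have support exactly $B_n(p)$.*

**Proof 2.5** Suppose $x$ exists. Rivals are never overcrowded together, since both need their common neighbor. Bars of which no two are rivals have disjoint neighborhoods, so they are overcrowded independently. By inclusion–exclusion, $Z_S(r)$ is the probability that no bar of $S$ is overcrowded.

Conversely, assume Shearer's condition. For a non-root vertex $v$ of $\Gamma(p)$, let $Z[v]=Z_S(r)$, where $S$ is the set of bars in the subtree at $v$. For priced bars $j$ and players $n$, define
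$$Y_j=\prod_{n\text{ child of }j}Z[n],\qquad W_n=\prod_{k\text{ child of }n}Y_k,\qquad P_j=\prod_{n\text{ child of }j}W_n .$$
Classify the sets $I$ according to whether they contain $j$, or according to which child of $n$ they contain, if any. This gives
$$Z[j]=Y_j-r_jP_j,\qquad Z[n]=W_n-\sum_{k}r_kP_k\prod_{l\ne k}Y_l,\tag{1}$$
where $k$ and $l$ range over the children of $n$.

The first identity gives $Y_j\ge r_jP_j$. By induction from the leaves, all $W_n$, $P_j$ and $Y_j$ are positive. Let player $n$ choose her parent with probability $Z[n]/W_n$, and her child $k$ with probability $r_kP_k/Y_k$. These numbers are nonnegative, and positive in the strict case. They sum to one by the second identity. All the neighbors of a priced bar $k$ attend it with probability
$$\frac{r_kP_k}{Y_k}\prod_{n\text{ child of }k}\frac{Z[n]}{W_n}=r_k. \qquad ∎$$

The main result of this section follows.

**Theorem 2.2** *For generic values, $p(c+\mathbf 1)\le q^*\le p(c)$. Moreover, $q^*=p$ iff $p$ satisfies Shearer's condition.*

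**Proof 2.6** The bounds come from Lemma 2.3. By Theorem 2.1, $q^*=p$ iff $p$ is self-fulfilling. Free bars are never overcrowded under $p$-assignments, so Lemma 2.4 with $r=p$ completes the proof. ∎

### 2.4 An Example

Extend the example of the introduction to an avenue of $m$ bars with one seat each, and players $0,\dots,m$. Player $0$ values bar $1$ at $a>0$. For $1\le n<m$, player $n$ values bars $n$ and $n+1$ at $b>a$. Player $m$ values bar $m$ at $b$. All other values are zero, and $p=a\mathbf 1$. These values are not generic, so we compute directly.

Let $y_n$ be the probability that player $n$ attends bar $n+1$, with $y_m=0$. Bar $n$ is overcrowded with probability $y_{n-1}(1-y_n)$. Put $\omega=\pi/(m+2)$ and $\lambda_m=1/(4\cos^2\omega)$. The choice
$$y_n=\frac{\sin (m-n)\omega}{2\cos\omega\,\sin (m-n+1)\omega}$$
makes all these probabilities equal to $\lambda_m$, and has $y_0=1$. So $\lambda_m\mathbf 1$ is self-fulfilling when $a\ge\lambda_m$. When $a<\lambda_m$, the recursion $y_{n-1}=a/(1-y_n)$ gives smaller probabilities, and $a\mathbf 1$ is self-fulfilling. The graphs are forests, so Theorem 2.1 gives
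$$q^*=\min\{a,\lambda_m\}\,\mathbf 1 .$$
The thresholds are $1,\ 1/2,\ 0.381\ldots$, decreasing to $1/4$. On a long avenue, one surplus patron can thus cause about a quarter of all the bars to be overcrowded on an average night. A higher auction price does not raise this fraction.

## 3 Practical Implications

We now turn to agents who know only their own values and which bars were overcrowded on past nights.

### 3.1 Learning Algorithm

The agents use the multiplicative updating of Freund and Schapire [9], in the informed setting of [10], where nature plays the role of the externality. We take this to mean that every option $j$, chosen or not, is credited each night with $\alpha_{nj}-f_j$. All agents use the same constant rate $\beta>0$.

Write $\eta=\ln(1+\beta)$, and let $F_j(t)$ count the overcrowded nights at $j$ among the first $t$. On night $t+1$ the agents choose independently, with probabilities
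$$w_{nj}\ \propto\ \exp\big(\eta\,(t\alpha_{nj}-F_j(t))\big).\tag{2}$$
Equivalently, agent $n$ maximizes $\eta(t\alpha_{nj}-F_j(t))+\xi^t_{nj}$, where the $\xi^t_{nj}$ are independent standard Gumbel variables. Almost surely there are no ties, and $\max_{n,j}|\xi^t_{nj}|=O(\log t)$.

For an induction we need a slightly more general process. Given nonempty *menus* $A_n\subseteq M_0$, the *$A$-process* restricts agent $n$ to $A_n$, and may start from any state $(t,F)\in\mathbb Z\times\mathbb Z^m$. Join two options if they share a menu, and call the resulting components *blocks*.

**Lemma 3.1** *Run two $A$-processes $F,F'$ with the same noise, and let $k\ge0$ be an integer. If $F\le F'+k\mathbf 1$ at one time, then this holds at all later times. In particular, $\|F-F'\|$ never increases. For the coordinates in a block not containing $0$, the inequality is preserved for every integer $k$.*

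**Proof 3.1** If $F_j<F_j'+k$, the inequality at $j$ survives one night, because the counts are integers and rise by at most one. If $F_j=F'_j+k$, then $j$ maximizes $F-F'$ over $M_0$, or over the block. Anyone who chooses $j$ under $F$ then chooses it under $F'$, so $f_j\le f_j'$. ∎

Changing the noise of one night therefore changes each later count by at most one. By the bounded differences inequality, after $T$ nights from a fixed start,
$$\Pr\big[\,|F_j-\mathbb EF_j|>\epsilon T\,\big]\le2e^{-2\epsilon^2T}.\tag{3}$$

### 3.2 Learning at Any Rate

Fix menus $A$. For a real point $z=(t,F)$, let $A_n(z)$ be the set of $j\in A_n$ maximizing $t\alpha_{nj}-F_j$. The set
$$L_A=\{z: A_n(z)=A_n\text{ for all }n\}$$
is a linear subspace.

Take scales $T_i\to\infty$, integer states $z_i$, and points $\zeta_i\in L_A$ such that $(z_i-\zeta_i)/T_i\to z$. Run the $A$-process from $z_i$ for $\lfloor sT_i\rfloor$ nights, subtract $\zeta_i$ from its state, and divide by $T_i$. By (3) and the Arzelà–Ascoli theorem, a subsequence converges in probability, locally uniformly in $s\ge0$, to a deterministic Lipschitz path. We call any such path a *limit path from $z$*. Limit paths have two properties.

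* **Invariance.** If $\varphi$ is a limit path, so are $\varphi-\zeta$ for $\zeta\in L_A$, $\lambda\varphi(\cdot/\lambda)$ for $\lambda>0$, and $\varphi(s_0+\cdot)$ for $s_0\ge0$. The first two claims follow from the definition. For the third, restart from the rounded mean state, and use (3) and Lemma 3.1.
* **Comparison.** If $z'$ has the same time coordinate as $\varphi(0)$, some limit path from $z'$ stays within $\|z'-\varphi(0)\|$ of $\varphi$. To see this, apply Lemma 3.1 and pass to a further subsequence.

**Lemma 3.2** *For all values, all $\beta>0$ and all menus $A$, there is a vector $v_A$ such that $s\mapsto sv_A$ is the only limit path from $0$.*

**Proof 3.2** We use induction on $\sum_n|A_n|$, and write $L=L_A$. When all menus are singletons, $L$ is the whole space and only Case 2 below arises. That case does not use the induction hypothesis.

First consider a limit path $\varphi$ from $z\notin L$. For small $\epsilon$, during the first $\epsilon T_i$ nights the options in $A_n\setminus A_n(z)$ trail those in $A_n(z)$ by at least a constant times $T_i$. With probability tending to one they are never chosen, and the process coincides with the $A(z)$-process. The menu system $A(z)$ is strictly smaller, and $L_{A(z)}$ contains both $z$ and $L$. By induction, $\varphi(s)=z+sv_{A(z)}$ for $s\le\epsilon$. By continuity and invariance, *two limit paths from the same point outside $L$ therefore agree until they reach $L$.*

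*Case 1: some limit path $\varphi$ from $0$ leaves $L$.* By invariance, we may assume that $\varphi(0)=0$ and $\varphi(s)\notin L$ for $0<s\le\tau$, with $\tau$ as large as we please.

Let $\chi$ be any limit path from $0$, and let $0<\epsilon<\tau$. Then $\|\chi(\epsilon)-\varphi(\epsilon)\|\le\epsilon$. By comparison, some limit path from $\varphi(\epsilon)$ stays within $\epsilon$ of $\chi(\epsilon+\cdot)$. That path equals $\varphi(\epsilon+\cdot)$ up to time $\tau-\epsilon$. Letting $\epsilon\to0$ gives $\chi=\varphi$ on $[0,\tau]$. Hence there is only one limit path from $0$. It is invariant under scaling, so it is linear.

*Case 2: every limit path from $0$ stays in $L$.* Then $L$ contains a point $(1,r)$, and $(t,F)\in L$ iff $F-tr$ is constant on each block. On the block of $0$ this constant is zero, which determines those coordinates of the path.

Fix another block $C$ and a bar $j_0\in C$. Given a limit path $\varphi$ from $0$, let $\kappa(s)$ be the common value of $\varphi_j(s)-sr_j$ on $C$. We must show that $\kappa(s)/s$ depends on neither $s$ nor $\varphi$.

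An agent whose menu lies in $C$ chooses from it with probabilities proportional to $e^{-\eta X_j}$, where $X(t)=(F_j(t)-tr_j)_{j\in C}$. So $X$ is a time-homogeneous Markov chain. Its transition rule makes sense on all of $\mathbb R^C$ and is continuous in the state. For $y\in\mathbb R^C$, let $g_T(y)$ be the expected value of coordinate $j_0$ after $T$ steps from $\lfloor y+U\rfloor-y$, where $U$ has independent uniform coordinates in $[0,1]$.

The function $g_T$ is continuous and $\mathbb Z^C$-periodic. Approximating it by trigonometric polynomials shows that the average of $g_T(tr)$ over $R$ consecutive integers $t$ tends to a limit $\bar g_T$ as $R\to\infty$, uniformly in the first integer.

Let $G^t$ be the process restarted at time $t$ from $\lfloor tr+U\rfloor$. Let $e_T$ be the supremum over $t$ of the expected difference between the largest and smallest coordinates in $C$ of $G^t(t+T)-(t+T)r$. Then $e_T=o(T)$. Otherwise these restarts, which lie within distance $1$ of $L$, would yield a limit path from $0$ that leaves $L$.

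Put $u(t)=\mathbb E\max_CX_j(t)$ and $l(t)=\mathbb E\min_CX_j(t)$. Comparing $F$ with $G^t$ on $C$ by Lemma 3.1 gives
$$u(t+T)-u(t)\le g_T(tr)+e_T+1,\qquad l(t+T)-l(t)\ge g_T(tr)-e_T-1 .$$
Sum over $t_0\le t<t_0+R$, where $t_0$ is the starting time. The first left side sums to $T\,(u(t_0+R)-u(t_0))+O(T^2)$, and similarly for the second. Now fix $T$, take $R=\lfloor sT_i\rfloor$ along the sequence defining $\varphi$, and divide by $RT$. In the limit,
$$\left|\frac{\kappa(s)}s-\frac{\bar g_T}T\right|\le\frac{e_T+1}T .$$
Hence $\kappa(s)/s=\lim_T\bar g_T/T$, as required. ∎

**Theorem 3.1** *For all values, all capacities and every $\beta>0$, the vector $F(t)/t$ converges almost surely to a deterministic, consistent forecast $q(\beta)$. Almost surely, from some night on, every agent plays only best replies to $q(\beta)$.*

**Proof 3.3** Lemma 3.2, with full menus, shows that $\mathbb EF(t)/t$ converges. Almost sure convergence follows from (3) and the Borel–Cantelli lemma. An option outside $B_n(q(\beta))$ then falls behind linearly in $t$, while the noise is $O(\log t)$. So eventually only $q(\beta)$-assignments occur. Any limit point of their empirical distribution shows that $q(\beta)$ is consistent. ∎

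**Theorem 3.2** *For generic values and every $\beta>0$,*
$$p(c+\mathbf 1)\le q(\beta)\le p(c),$$
*and almost surely all but at most $m$ agents eventually make the same choice every night. If the Vickrey prices sum to at most $1$ on each component of the rivalry graph, then $q(\beta)=p$.*

**Proof 3.4** Combine Theorem 3.1 with Lemma 2.3. Since $\Gamma(q(\beta))$ is a forest with $m+1$ options, at most $m$ agents have more than one best reply. ∎

An agent who settles earns $\max_j(\alpha_{nj}-q_j(\beta))$ per night in the long run. This is at least her surplus in the Vickrey auction, and at most her surplus in the auction with one more seat per bar.

For one or two bars, the cases simulated in [10], the question of equality is settled at every rate.

**Corollary 3.1** *Let the values be generic and $\beta>0$. With one bar and $N>c$, the frequency of overcrowding converges almost surely to the $(c+1)$-st highest value. With two bars, $q(\beta)\ne p$ iff the bars are rivals and $p_1+p_2>1$.*

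**Proof 3.5** Rivals are never overcrowded together under a $p$-assignment. So $p$ is not consistent if two rivals have prices summing to more than one. The remaining cases follow from Theorem 3.2, since each $p_j<1$. ∎

### 3.3 Slow Learning

The common history correlates the agents' choices, so $q(\beta)$ need not be self-fulfilling. The next lemma bounds the effect of this correlation. In it, $j\sim k$ means that distinct options $j,k$ have a common neighbor in $\Gamma(q)$.

**Lemma 3.3** *Let $q\ge0$ be such that $\Gamma(q)$ is a forest, and let each $x_n$ have support exactly $B_n(q)$. Suppose either that $\sigma=\pm1$ and $J=M$, or that $\sigma=-1$ and $J=\{j:q_j>0\}\neq\emptyset$. Suppose each $j\in J$ has $j\sim k$ for at most $D$ bars $k\in J$, where $D\ge1$ and $\theta=\sqrt{\beta D}\le1$. Put $a=\max_{j\in J}\sigma(\Psi_j(x)-q_j)$. Then almost surely, for all $j\in J$,*
$$\sigma\,(F_j(t)-tq_j)\le(a+\theta)^+\,t+O(\log t).$$

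**Proof 3.6** Working outward along the forest, choose numbers $h_j$, with $h_0=0$, such that $x_{nj}\propto e^{-h_j}$ on $B_n(q)$ for every $n$. Define
$$X_j=\sigma\,(F_j(t)-tq_j-h_j/\eta),\qquad V(t)=\sum_{j\in J}e^{\theta X_j}.$$
For options $k\notin J$, the variable $X_k$ is bounded above by a constant. Equation (2) becomes
$$w_{nj}\propto\exp\big(\eta t(\alpha_{nj}-q_j)-h_j-\sigma\eta X_j\big).$$

Let $\tilde w_n$ be $w_n$ conditioned on $B_n(q)$, so that $\tilde w_{nj}\propto x_{nj}e^{-\sigma\eta X_j}$. A probability is a $1/4$-Lipschitz function of its log-odds. Hence, for $j\in B_n(q)$,
$$\sigma(\tilde w_{nj}-x_{nj})\le\frac\eta4\max_{k\in B_n(q)}(X_k-X_j)^+ .$$
For other $j$, both $\tilde w_{nj}$ and $x_{nj}$ vanish.

Choose $\gamma>0$ such that every option that is not a best reply to $q$ loses at least $\gamma$. Let $C=\max_{j,k}e^{h_j-h_k}$ and $E_{jk}=\min\{1,Ce^{\eta(X_k-X_j-\gamma t)}\}$. We bound $\sigma(w_{nj}-\tilde w_{nj})$ as follows.

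* If $\sigma=1$, it is positive only for $j\notin B_n(q)$. It then equals $w_{nj}$, which is at most $E_{jk}$ for any $k\in B_n(q)$.
* If $\sigma=-1$, it is positive only for $j\in B_n(q)$. It is then at most $\sum_{k\notin B_n(q)}w_{nk}\le\sum_kE_{jk}$.

Two options have at most one common neighbor in a forest. Since $\Psi_j$ is nondecreasing and 1-Lipschitz in each variable, we obtain
$$b_j:=\big(\sigma(\Psi_j(w)-\Psi_j(x))\big)^+\le\frac\eta4\sum_{k\sim j}(X_k-X_j)^++N\sum_{k\in M_0}E_{jk}.\tag{4}$$

The next increment of $X_j$ is $\sigma(f_j-q_j)$. For $j\in J$ its conditional mean is at most $a+b_j$. Hoeffding's lemma and the bound $e^{\theta b_j}\le1+2\theta b_j$ give
$$\mathbb E[V(t+1)\mid F(t)]\le e^{\theta a+\theta^2/8}\sum_{j\in J}e^{\theta X_j}(1+2\theta b_j).$$
Insert (4), and use the two estimates
$$\theta e^{\theta X_j}(X_k-X_j)^+\le e^{\theta X_k-1},\qquad e^{\theta X_j}E_{jk}\le Ce^{-\eta\gamma t/2}e^{\theta X_j}+e^{-\theta\gamma t/2}e^{\theta X_k}.$$
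The second follows by considering whether $X_k-X_j\le\gamma t/2$. The result is
$$\mathbb EV(t+1)\le e^{\theta a+\theta^2/8}\Big(1+\frac{\eta D}{2e}+o(1)\Big)\mathbb EV(t)+O(1).$$
Since $\eta D\le\theta^2$, the multiplier is eventually at most $\rho=e^{\theta(a+\theta)^+}$. Thus $\mathbb EV(t)=O(t\rho^t)$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $V(t)\le t^3\rho^t$ for all large $t$. Taking logarithms proves the lemma. ∎

We can now state the main result for learning agents.

**Theorem 3.3** *Let the values be generic, and let $D\ge1$ bound the degrees of the rivalry graph.*

1. *For every $\beta>0$, $\ \|q(\beta)-q^*\|\le\sqrt{\beta m}$.*
2. *If $p$ violates Shearer's condition, then $q(\beta)\neq p$ for all sufficiently small $\beta$.*
3. *If $p$ satisfies Shearer's condition strictly, choose $\delta>0$ such that $p+\delta\mathbf 1$ does too. Then for every $\beta\le\delta^2/D$ we have $q(\beta)=p$, and almost surely*
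$$F(t)=tp+O(\log t).$$

**Proof 3.7** Part 1 is trivial if $\beta m>1$. Otherwise, perturb a profile witnessing that $q^*$ is self-fulfilling, so that its supports are exactly $B_n(q^*)$ and $\|\Psi(x)-q^*\|\le\epsilon$. Apply Lemma 3.3 with both signs, $J=M$ and degree bound $m$, and let $\epsilon\to0$. Part 2 follows from Part 1 and Theorem 2.2.

For Part 3, we have $F_j(t)\ge tp_j$ trivially at free bars. If there is a priced bar, then $\delta<1$, and Lemma 2.4 gives a profile with supports $B_n(p)$ and $\Psi_j(x)=p_j+\delta$ at priced bars. Apply Lemma 3.3 with $q=p$, $\sigma=-1$ and $J$ the priced bars. Here $a=-\delta$ and $\theta\le\delta$, so $F_j(t)\ge tp_j-O(\log t)$. Together with Theorem 3.2, this gives $q(\beta)=p$.

By Theorem 3.1, eventually only $p$-assignments occur. So the counts at free options are bounded. If a priced bar $j$ is overcrowded on a late night $s+1$, then its parent has chosen $j$ over her own parent $k$. She is indifferent between them at prices $p$, and the noise is $O(\log s)$, so
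$$F_j(s)-sp_j\le F_k(s)-sp_k+O(\log s).$$
Between overcrowded nights, $F_j(t)-tp_j$ decreases. Induction on depth now gives $F_j(t)\le tp_j+O(\log t)$. ∎

The rate required in Part 3 involves only the slack $\delta$ and the number of rivals. For example, the local lemma guarantees that Shearer's condition holds strictly for any nonnegative vector with entries at most $1/(e(D+1))$ [19, 20]. Put $\delta=1/(2e(D+1))$. If all Vickrey prices are at most $\delta$ and $\beta\le\delta^2/D$, then the frequencies of overcrowding converge exactly to those prices, however large the city.

### 3.4 Fast Learning

The limit does in general depend on the rate. Take the avenue of Section 2.4 with $m=3$ and $a>1/2$. The proof of Part 1 above needs only that $\Gamma(q^*)$ is a forest. Hence, as $\beta\to0$, each $q_j(\beta)$ tends to $\lambda_3=0.381\ldots$ We claim that as $\beta\to\infty$ it tends to $7/17=0.411\ldots$

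Consider the auxiliary chain in which players $0$ and $3$ always attend their bars. Each of the other two picks whichever of her two bars has the smaller count, tossing a fair coin at a tie. Up to reflection and additive constants, the counts evolve as follows.

| State | Next state | Stationary probability |
|---|---|---|
| 000 | 100 (1/2), 101 (1/4), 010 (1/4) | 12/34 |
| 100 | 110 (1/2), 101 (1/2) | 8/34 |
| 110 | 100 (1/2), 000 (1/2) | 4/34 |
| 101 | 000 | 7/34 |
| 010 | 000 | 3/34 |

The middle count grows at rate $(3+4+7)/34=7/17$, and the other two stay within one of it.

Now fix $T$, and restart the true process at time $t$ from $\lfloor7t/17\rfloor\mathbf 1$. As $t,\beta\to\infty$, the law of its next $T$ increments tends to that of the auxiliary chain. By Lemma 3.1, for large $t$ and $\beta$, the quantity $\mathbb E\|F(t)-\lfloor7t/17\rfloor\mathbf 1\|$ therefore grows by at most $\epsilon_TT$ in $T$ nights, where $\epsilon_T\to0$. The claim follows on letting $T\to\infty$.

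## 4 Conclusion

This paper asked what agents pay when a congested resource is allocated by learning. For generic values, informed multiplicative learners with a common rate pay Vickrey prices, up to one seat per bar. They pay in spoiled evenings, so nobody collects the revenue. Whether overcrowding reproduces the auction exactly depends on whether the few undecided patrons can crowd all their bars often enough. For rational predictors the criterion is Shearer's condition, and away from its boundary the same holds for slow learners.

We have not settled the boundary case for learners in general, nor found the exact criterion for fast learners with three or more bars. Unequal learning rates, additive updating and the naive setting of [10] also lie outside our results.
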